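# Robust Estimation of Partition Markov Models with Error Independent of the Order

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Partition Markov Model describes a chain of order $M$ on an alphabet $A$ by its distinct transition laws. We ask what can be learned about these laws when an adversary, who sees the whole sample, may delete, insert or replace a fraction $\varepsilon\le 1/10$ of its symbols. Once $M>1/\varepsilon$, every observed transition can be damaged. We show that the resulting error nevertheless does not grow with $M$. Put $\eta=\varepsilon\ln(|A|/\varepsilon)$, and suppose that the sample size satisfies $n/\ln n\ge |A|^{(1+\delta)M+1}/\eta$ for some $\delta\in(0,1]$. Then an estimator that knows neither $M$ nor $\varepsilon$ recovers the laws in force along the sample with mean squared Hellinger error $O(\eta/\delta)$, with high probability. It runs in nearly linear time and needs no mixing or positivity assumption. If the laws are $\Delta$-separated and the parts have frequency at least $w$, with $w,\Delta$ known and $w\Delta^2\ge C\eta/\delta$, a clustering step returns the exact number of parts. It also returns their laws to within $O(\eta/(\delta w\Delta))$ plus the usual sampling error. For large orders we prove that the rate $\eta$, the rate $\eta/\Delta$ (when $|A|\ge4$) and the exponent of the sample size cannot be improved. For binary chains, every method based on the usual order $M$ counts breaks down at any fixed $\varepsilon$ once $M$ is large.

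**Keywords:** Partition Markov Models; adversarial contamination; model selection; Ornstein distance; minimax rates

## 1. Introduction

A Markov chain of high order has many states, but it may have few distinct transition laws. The Partition Markov Model of García and González-López [1] groups the states that share a law. It contains the Variable Length Markov Chains [2] and is also studied under the name of sparse Markov chain [3]. Its purpose is to find how many parameters a chain needs and to estimate them. Following [4,5], it is shown in [1] that the Bayesian Information Criterion (BIC) does this consistently for a clean sample and a fixed order. Convex clustering is studied in [6], and limit theory for growing orders in [7].

The conclusions of [1] point to robust estimation as the next problem. Texts, navigation records and biological sequences contain wrong, missing and spurious symbols, and long memory amplifies them. One wrong symbol spoils $M+1$ transitions, so a fraction $\varepsilon$ of wrong symbols can spoil all of them when $M>1/\varepsilon$. This suggests that the tolerable contamination must vanish as the memory grows.

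Earlier results treat milder forms of contamination. In [8], several independent samples are available and a majority of them are entirely clean. In [9,10], symbols are perturbed by independent random noise, the chain satisfies positivity and continuity conditions, and the admissible noise level depends on the chain. Robustness with respect to Ornstein-type distances goes back to [11], in qualitative form. Errors independent of the dimension are known for independent observations [12], and adversarial corruption of linear systems is studied in [13]. We know of no earlier guarantee for the parameters of a finite-alphabet chain that is uniform in the order and allows a fixed fraction of adversarial edits.

We give such a guarantee, with the optimal rate. The map from strings to laws is indeed lost at contamination $1/(M+1)$. What survives is the information the partition model was designed to extract: the laws, their frequencies, the law in force at each time and, under separation, the number of parts. To recover it, one fits a chain of *higher* order than the true one. The additional memory lets the fitted chain compensate for the edits without locating them. A penalized likelihood criterion selects a suitable order by itself.

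The proofs use several known ideas. The continuity of entropy under substitutions and edits is classical [14,15]. Averaging information over a window is used in [16] to predict with short memory. The passage from code length to Hellinger error is due to Barron and Cover [17]. Our lower bounds use random tree codes [18], output approximation arguments [19,20], markers [21] and Toeplitz hashing [22]. The entropy constraint in Theorem 3 is of the kind found in [23] for repeated games.

Section 2 defines the contamination model and the quantities to be estimated. Section 3 presents the estimator and its guarantees. Section 4 gives the lower bounds, together with an exact formula for the contamination that can make a partition model look independent. Section 5 concludes. The proofs are in Appendices A and B.

## 2. Preliminaries

Let $A$ be a finite alphabet with $|A|\ge2$, and write $x_i^j=x_i\dots x_j$. We denote entropy by $H$, binary entropy by $h$ and relative entropy by $D$, all in nats. The letters $C,c$ denote positive absolute constants. For laws $p,q$ on $A$, the Hellinger distance is $d_H(p,q)=\|\sqrt p-\sqrt q\|_2$. The total variation distance satisfies $d_{TV}\le d_H\le\sqrt2$.

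**Definition 1** ([1]). *Let $(X_t)$ be a Markov chain of order $M$. Its partition $\mathcal L=\{L_1,\dots,L_K\}$ consists of the classes of strings $s\in A^M$ with the same law $P(\cdot|s)$. The law shared by the strings of $L_j$ is denoted by $\theta_j$.*

Throughout, $n\ge3$, $0<\varepsilon\le1/10$ and

$$\eta=\varepsilon\ln(|A|/\varepsilon).$$

**Definition 2.** *An $\varepsilon$-corruption of $x_1^n$ is a word $y=y_1^m$ obtained by deleting at most $\varepsilon n$ symbols and then inserting at most $\varepsilon n$ symbols. Its script lists the deleted positions, the inserted positions and the inserted symbols. We write $T\subseteq\{1,\dots,n\}$ for the surviving positions and $t'$ for the position in $y$ of $t\in T$, so that $y_{t'}=x_t$.*

A substitution is one deletion and one insertion. The statistician sees only $y$. Our upper bounds hold for all scripts at once, so the script may depend on the sample, the source and the estimator.

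**Example 1.** *Let $X_t=X_{t-1}\oplus\dots\oplus X_{t-M}\oplus E_t$, with a uniform initial state and independent Bernoulli$(p)$ variables $E_t$. Flip every $(M+1)$th symbol. Each window of length $M+1$ contains one flip, so the result is exactly the chain with $p$ replaced by $1-p$. Every string now appears to have the opposite law.*

Thus $s\mapsto P(\cdot|s)$ cannot be estimated when $\varepsilon\ge1/(M+1)$. In this example, however, the two laws and their frequencies are unchanged. This motivates the next definition.

**Definition 3.** *For any process on $A$, let $p_t=\mathrm{Prob}(X_t=\cdot\,|X_1^{t-1})$. The spectrum of the sample is $\mu_n=\frac1n\sum_{t\le n}\delta_{p_t}$. The spectrum $\mu$ of a stationary process is the distribution of $\mathrm{Prob}(X_1=\cdot\,|X_{-\infty}^0)$.*

The spectrum is an analogue of Blackwell's measure [24]. For a stationary partition model, $\mu=\sum_jP(L_j)\delta_{\theta_j}$. We compare spectra by the Wasserstein distance

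$$W^2(\mu,\mu')=\min\{E\,d_H^2(U,U'):\ U\sim\mu,\ U'\sim\mu'\}.$$

## 3. Robust Estimation through Penalized Likelihood

Given $y_1^m$ and $0\le k<m$, let $N(s,a)$ count the occurrences of $s\in A^k$ followed by $a$, and let $N(s)=\sum_aN(s,a)$. Put $\hat P_k(a|s)=N(s,a)/N(s)$, using the uniform law if $N(s)=0$. The maximum likelihood is $\mathrm{ML}_k(y)=\prod_{s,a}\hat P_k(a|s)^{N(s,a)}$.

**Definition 4.** *Let $\hat k$ minimize, over $0\le k<m$,*

$$\mathrm{crit}(k)=-\ln\mathrm{ML}_k(y)+6|A|^{k+1}\ln m .$$

*The fitted laws are $q_\tau=\hat P_{\hat k}(\cdot\,|y_{\tau-\hat k}^{\tau-1})$ for $\hat k<\tau\le m$, and the uniform law for $\tau\le\hat k$. The estimated spectrum is $\hat\mu=\frac1m\sum_{\tau\le m}\delta_{q_\tau}$.*

This is the BIC with a larger constant. Since $\mathrm{crit}(\hat k)\le\mathrm{crit}(0)$, only $O(\ln n)$ orders need to be examined, each with one pass over the data.

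### 3.1. Recovery of the Transition Laws along the Sample

**Theorem 1.** *Let $(X_t)$ be a Markov chain of order $M$ with any initial law, let $0<\alpha<1$, and define*

$$\rho=\min_{k\ge M}\left\{30\,\eta\,\frac{k+1}{k+1-M}+\frac{7|A|^{k+1}\ln(2n)}{n}\right\}+\frac{2\ln(1/\alpha)}n. \tag{1}$$

*With probability at least $1-\alpha$, every $\varepsilon$-corruption of $X_1^n$ satisfies*

$$\frac1n\sum_{t\in T}d_H^2(p_t,q_{t'})\le\rho\qquad\text{and}\qquad W^2(\hat\mu,\mu_n)\le\rho+4\varepsilon .$$

**Proof.** See Appendix A.1. □

**Remark 1.** *Let $0<\delta\le1$ and $n/\ln n\ge|A|^{(1+\delta)M+1}/\eta$. Taking $k=\lfloor(1+\delta)M\rfloor$ and $\alpha=1/n$ gives $\rho\le75\eta/\delta$, whatever the value of $M$. If the search for $\hat k$ is restricted to orders at most $k_0$, where $k_0\ge M$, the same proof applies with the minimum in (1) restricted likewise.*

The reason for the theorem can be stated briefly. Corruption changes the entropy of blocks of length $j$ by $O(j\eta)$. The prediction loss at order $k$ is the slope of the block entropy at $k$. By concavity, this slope is at most the average slope between $M$ and $k+1$, in which the perturbation is divided by $k+1-M$. Hence the fitted chain compresses $y$ almost as well as the true chain compresses $X_1^n$. A script carries only $O(\eta n)$ nats about the future, so such compression is possible only if the fitted laws are close to the true ones.

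Since the bound does not deteriorate with $M$, it extends to infinite memory.

**Corollary 1.** *Let $(X_t)$ be any stationary ergodic process on $A$, with spectrum $\mu$. Almost surely,*

$$\limsup_{n\to\infty}\ \sup W^2(\hat\mu,\mu)\le32\eta,$$

*where the supremum is over all $\varepsilon$-corruptions of $X_1^n$.*

**Proof.** See Appendix A.1. □

### 3.2. Recovery of the Number of Parts and of Their Parameters

The following procedure takes a separation $\Delta\in(0,\sqrt2]$ and a minimal frequency $w$. It uses $O(|A|n^2)$ operations.

**Definition 5.** *Call $q_\tau$ central if at least $wm/2$ of $q_1,\dots,q_m$ lie within Hellinger distance $\Delta/8$ of it. Choose greedily a maximal family $c_1,\dots,c_{\hat K}$ of central laws at mutual distances greater than $\Delta/2$. Let $\hat I_j=\{\tau:d_H(q_\tau,c_j)\le\Delta/4\}$, and let $\hat\theta_j$ be the empirical law of the symbols $y_\tau$, $\tau\in\hat I_j$.*

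The corresponding parts of $A^{\hat k}$ are $\hat L_j=\{s:d_H(\hat P_{\hat k}(\cdot|s),c_j)\le\Delta/4\}$. The remaining strings are treated as outliers. For the clean sample, write $I_j=\{M<t\le n:X_{t-M}^{t-1}\in L_j\}$.

**Theorem 2.** *Let $(X_t)$ be a Markov chain of order $M$ with $K$ parts, such that $d_H(\theta_i,\theta_j)\ge\Delta$ for $i\ne j$. Suppose that $\rho\le w\Delta^2/1040$. Outside an event of probability at most $3\alpha$, the following holds. If $|I_j|\ge wn$ for all $j$, then for every $\varepsilon$-corruption, after a relabeling:*

(i) $\hat K=K$;

(ii) *all but at most $260\rho n/\Delta^2$ times $t\le n$ survive and satisfy $t\in I_j$ and $t'\in\hat I_j$ for the same $j$;*

(iii) *for each $j$,*

$$d_{TV}(\hat\theta_j,\theta_j)\le\frac{C\rho}{w\Delta}+2\sqrt{\frac{|A|+\ln(K/\alpha)}{wn}} .$$

**Proof.** See Appendix A.2. □

The last term is the usual sampling error for a clean sample with a known partition.

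## 4. Limits of Robust Estimation

All the lower bounds use substitutions only. We say that a source can be *disguised* as another at level $\varepsilon$ if their samples can be coupled so as to differ in at most $\varepsilon n$ places, with probability tending to one. The adversary can then replace the first sample by the second. No estimator can therefore meet two incompatible requirements, one for each source, with probability above $1/2+o(1)$ in both cases. For ergodic sources, a disguise exists whenever the Ornstein distance $\bar d$ is less than $\varepsilon$ (see Appendix B).

We first determine how close to independence a process with a given spectrum can be. Let $\mu$ be supported on finitely many strictly positive laws, and let $\theta$ be a strictly positive law. Define

$$\varepsilon^*(\mu,\theta)=\min\ \mathrm{Prob}(X\ne Y), \tag{2}$$

where the minimum is over triples $(U,X,Y)$ such that

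$$U\sim\mu,\qquad \mathrm{Prob}(X=\cdot\,|U)=U,\qquad Y\sim\theta,\qquad H(X,Y|U)\ge H(\theta).$$

**Theorem 3.** *For $\mu$ and $\theta$ as above:*

(i) *every stationary process with spectrum $\mu$ is at $\bar d$-distance at least $\varepsilon^*(\mu,\theta)$ from the i.i.d. process with law $\theta$;*

(ii) *for every $\gamma>0$, some ergodic Markov chain of finite order is at $\bar d$-distance at most $\varepsilon^*(\mu,\theta)+\gamma$ from that process, has all its transition laws in the support of $\mu$, and has a spectrum within $\gamma$ of $\mu$ in total variation.*

**Proof.** See Appendix A.3. □

**Example 2.** *Let $\theta$ be a fair coin, and let $\mu$ give equal mass to Bernoulli$(p)$ and Bernoulli$(1-p)$. Then $H(X,Y|U)\le h(p)+h(\mathrm{Prob}(X\ne Y))$, with equality for independent flips. Hence $h(\varepsilon^*)=\ln2-h(p)$. For $p=0.11$, about 11% of the symbols must be changed to imitate a fair coin, however long the memory is.*

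**Theorem 4.** *Fix $\varepsilon\in(0,1/10]$. All disguises below are at level $\varepsilon$.*

(i) *Let $\lambda^2=\min\{1/4,\eta/2\}$. There is a stationary chain with two parts, each of probability at least $1/3$, that can be disguised as the uniform i.i.d. source. Its laws are at Hellinger distance at least $\lambda/3$ from each other and from the uniform law.*

(ii) *Let $|A|\ge4$ and $\sqrt\eta\le\Delta\le1/4$. There are two stationary chains, each with two equally likely parts and $\Delta$-separated laws, such that one can be disguised as the other. Each law of the first is at total variation distance at least $\eta/(80\Delta)$ from each law of the second.*

(iii) *Fix $\delta\in(0,1)$, and let $M\to\infty$ with $2M\le n\le|A|^{(1-\delta)M}$. There is a randomly chosen chain of order $M$, with at most two parts, whose sample can be disguised as uniform i.i.d. Its laws are at Hellinger distance at least $\delta/6$ from the uniform law.*

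**Proof.** See Appendix A.4. □

By (i), the worst-case squared error over all orders is at least $c\min\{1,\eta\}$, even with unlimited data. Together with Corollary 1, this determines the minimax rate in both $\varepsilon$ and $|A|$. Part (i) also shows that a separation $\Delta^2\ge c\min\{1,\eta\}$ is needed to find the number of parts. Part (ii) matches the term $\eta/\Delta$ in Theorem 2 for balanced parts. Part (iii) shows that, with $|A|^{(1-\delta)M}$ observations, the error stays above $c\delta$ however small the fixed $\varepsilon$ is.

The last result shows that a method based on counts must go beyond the true order.

**Theorem 5.** *Let $A=\{0,1\}$, $\delta\in(0,1/2]$ and $p\in(0,1/2)$, with*

$$\delta\,(\ln2-h(p))<(1-\delta)\,h(\varepsilon). \tag{3}$$

*For every large $M$ there are words $z^{(n)}\in A^n$ and a stationary chain of order $M$, with two equally likely parts and laws Bernoulli$(p)$ and Bernoulli$(1-p)$, that have the following property. With probability tending to one as $n\to\infty$, a sample of this chain and a sample of fair coin tosses can each be changed in at most $\varepsilon n$ places so as to have the same counts as $z^{(n)}$ for all strings of length at most $(1+\delta)M$.*

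**Proof.** See Appendix A.5. □

**Remark 2.** *Condition (3) holds when $(1-2p)^2=\min\{1/4,h(\varepsilon)/(4\delta)\}$. An estimator limited to these counts therefore has squared error at least $c\min\{1,\eta/\delta\}$, which matches Remark 1. If $\delta\le h(\varepsilon)/2$, then (3) holds for every $p$. So, for large $M$, no function of the order $M$ counts can reliably distinguish a nearly deterministic chain from a fair coin. This includes the BIC and the distance of [1].*

## 5. Conclusions

The parameters of a Partition Markov Model withstand a fixed fraction of adversarial edits, however long the memory is, provided that the sample is long enough. The minimax squared error for the spectrum is of order $\min\{1,\varepsilon\ln(|A|/\varepsilon)\}$. It is attained by letting a penalized likelihood criterion exceed the true order. For separated and frequent parts, the number of parts is recovered exactly. We have not optimized the constants or tested the procedure on data.

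A computational question remains. If $\varepsilon\le1/20$ is known, one can maximize $\mathrm{ML}_M$ over all words of length $n$ of which $y$ is an $\varepsilon$-corruption. The maximizer is a $2\varepsilon$-corruption of $X_1^n$, and its maximum likelihood is at least $P(X_1^n)$. Inequality (A1) then gives squared error $O(\eta+|A|^{M+1}(\ln n)/n)$, with no factor $1/\delta$. We do not know whether this can be achieved in polynomial time.

## Appendix A. Proofs

### Appendix A.1. Proof of Theorem 1 and Corollary 1

We begin with an arbitrary process. A script $\sigma$ determines $T$, $m$ and the map $t\mapsto t'$. A *configuration* is a triple $(\sigma,k,Q)$, where $k<m$ and $Q$ is a transition table of order $k$ obtained by normalizing counts in $\{0,\dots,m\}$. Give it the cost

$$\Gamma(\sigma,k)=4\eta n+\ln m+|A|^{k+1}\ln(m+1).$$

By Lemma A1, the sum of $e^{-\Gamma}$ over all configurations is at most one.

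Fix a configuration, and let $y$ be the result of applying $\sigma$ to $X_1^n$. Put $\tilde q_t=Q(\cdot|y_{t'-k}^{t'-1})$ if $t\in T$ and $t'>k$. Otherwise, let $\tilde q_t$ be uniform. Since $\sigma$ is fixed, $\tilde q_t$ is a function of $X_1^{t-1}$. Moreover,

$$E\Big[\sqrt{\tilde q_t(X_t)/p_t(X_t)}\ \Big|\ X_1^{t-1}\Big]=1-\tfrac12d_H^2(p_t,\tilde q_t)\le e^{-d_H^2(p_t,\tilde q_t)/2}.$$

Hence $\prod_t\sqrt{\tilde q_t(X_t)/p_t(X_t)}\,e^{d_H^2(p_t,\tilde q_t)/2}$ has mean at most one. By Markov's inequality and a union bound, with probability at least $1-\alpha$, all configurations satisfy

$$\sum_{t\le n}d_H^2(p_t,\tilde q_t)\le\ln P(X_1^n)-\sum_{t\le n}\ln\tilde q_t(X_t)+2\Gamma(\sigma,k)+2\ln(1/\alpha). \tag{A1}$$

On this event, take any script, together with its $\hat k$ and $Q=\hat P_{\hat k}$. Then $\tilde q_t=q_{t'}$ for $t\in T$, and

$$-\sum_t\ln\tilde q_t(X_t)\le-\ln\mathrm{ML}_{\hat k}(y)+(\varepsilon n+\hat k)\ln|A|.$$

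Since $m\ge3$, every $k$ satisfies

$$2\ln m+2|A|^{k+1}\ln(m+1)+k\ln|A|\le5|A|^{k+1}\ln m.$$

Therefore

$$R:=\sum_{t\in T}d_H^2(p_t,q_{t'})+|A|^{\hat k+1}\ln m\ \le\ \ln P(X_1^n)+\mathrm{crit}(\hat k)+9\eta n+2\ln(1/\alpha).$$

Let $g_M$ be the empirical conditional entropy defined in Appendix B, and put $r_M=g_M(X_1^n)+\frac1n\ln P(X_1^n)$. Using $\mathrm{crit}(\hat k)\le\mathrm{crit}(k)$ and Proposition A1, we obtain, for all $0\le M\le k<m$,

$$\frac Rn\le r_M+30\eta\,\frac{k+1}{k+1-M}+\frac{6|A|^{k+1}\ln(2n)+2\ln(1/\alpha)}n. \tag{A2}$$

Now suppose that the process is a chain of order $M$. In the variational formula (A6), use the table $(1-\frac1n)P+\frac1{n|A|}$. At most $M$ terms wrap around the end of the word, so

$$nr_M\le2+M\ln(n|A|)\le|A|^{M+1}\ln(2n).$$

With (A2), this gives

$$R\le\rho n. \tag{A3}$$

If the minimum in (1) is attained at some $k\ge m$, then (A3) holds directly, because $R\le2n+|A|^m\ln m$.

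To compare $\hat\mu$ with $\mu_n$, put mass $1/\max(n,m)$ on each pair $(p_t,q_{t'})$, $t\in T$, and complete the coupling arbitrarily. The remaining mass is at most $1-\frac{1-\varepsilon}{1+\varepsilon}\le2\varepsilon$. Thus $W^2(\hat\mu,\mu_n)\le R/n+4\varepsilon$, which proves Theorem 1.

For the corollary, take $\alpha=n^{-2}$. By the Borel–Cantelli lemma, (A2) holds eventually almost surely. The ergodic theorem and the Shannon–McMillan–Breiman theorem give

$$r_M\to H(X_1|X_{1-M}^0)-H(X_1|X_{-\infty}^0).$$

Letting $n$, then $k$, then $M$ tend to infinity yields $\limsup_n\sup W^2(\hat\mu,\mu_n)\le30\eta+4\varepsilon\le32\eta$. Finally, martingale convergence and fact (F3) of Appendix B show that $\mu_n\to\mu$ weakly, almost surely. The simplex is compact, so $W(\mu_n,\mu)\to0$. □

### Appendix A.2. Proof of Theorem 2

Work on the event (A3). Note that $\varepsilon\le\rho$ and $M\le\rho n$. Call $t$ and $t'$ *good* if $t\in T$, $t>M$ and $d_H(p_t,q_{t'})\le\Delta/16$. In each of the two words, the number of positions that are not good is at most

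$$\varepsilon n+M+256\rho n/\Delta^2\ \le\ b:=260\rho n/\Delta^2\ \le\ wn/4 .$$

The good times of $I_j$ give at least $3wn/4\ge wm/2$ fitted laws within $\Delta/16$ of $\theta_j$. All of these are central. Conversely, $wm/2>b$, so every central law is within $\Delta/8$ of a fitted law at a good position. It is therefore within $3\Delta/16$ of some $\theta_j$.

Central laws near the same $\theta_j$ are at most $3\Delta/8$ apart. Those near different laws are at least $5\Delta/8$ apart. So exactly one center $c_j$ is chosen for each part. The ball of radius $\Delta/4$ around $c_j$ contains the fitted laws of all good times of $I_j$. It lies within $7\Delta/16$ of $\theta_j$, so these balls are disjoint. This proves (i) and (ii), and also $|\hat I_j|\ge\frac34|I_j|$.

For (iii), fix $B\subseteq A$ and define

$$J_j=\{t\in T:t>M,\ t'\in\hat I_j\},\qquad \xi_t=1\{X_t\in B\}-p_t(B),\qquad a_t=1_{J_j}(t)-1_{I_j}(t).$$

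Then $|\hat I_j|-|J_j|\le2\rho n$ and $\sum_ta_t^2\le b$. Moreover,

$$|\hat I_j|\big(\hat\theta_j(B)-\theta_j(B)\big)\le2\rho n+\sum_{t\in I_j}\xi_t+\sum_ta_t\xi_t+\sum_{t\in J_j\setminus I_j}\big(p_t(B)-\theta_j(B)\big). \tag{A4}$$

For $t\in J_j\setminus I_j$, we have $d_H(p_t,\theta_j)\ge\Delta$ and $d_H(q_{t'},\theta_j)\le\Delta/2$. Hence $d_H(p_t,\theta_j)\le2d_H(p_t,q_{t'})$, and

$$d_{TV}(p_t,\theta_j)\le d_H^2(p_t,\theta_j)/\Delta\le4d_H^2(p_t,q_{t'})/\Delta.$$

The last sum in (A4) is thus at most $4\rho n/\Delta$.

For the other two sums we use Hoeffding's lemma. If $v_t\in\{-1,0,1\}$ is a function of $X_1^{t-1}$ and $\lambda,u>0$, then, with probability at least $1-e^{-u}$,

$$\sum_tv_t\xi_t\le\frac\lambda8\sum_tv_t^2+\frac u\lambda. \tag{A5}$$

First take $v_t=1_{I_j}(t)$, $u=\ln(K2^{|A|}/\alpha)$ and $\lambda=\sqrt{u/(wn)}$. Outside an event of probability $\alpha$, for all $j$ and $B$, the first sum in (A4) is at most $\frac98\lambda|I_j|\le2\lambda|\hat I_j|$.

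Next fix a configuration $(\sigma,k,Q)$, an index $j$, a set $B$ and a center, which is a row of $Q$ or the uniform law. With these fixed, $a_t$ is a function of $X_1^{t-1}$. Apply (A5) with $v_t=a_t$, $\lambda=\Delta$ and

$$u=\Gamma(\sigma,k)+\ln\big((|A|^k+1)K2^{|A|}/\alpha\big).$$

The total failure probability over all these choices is at most $\alpha$. For the selected configuration, (A3) gives $|A|^{\hat k+1}\ln m\le\rho n$. Also $\ln K\le|A|^M\le\rho n$, so $u\le C\rho n$. Thus

$$\sum_ta_t\xi_t\le\Delta b/8+C\rho n/\Delta\le C'\rho n/\Delta.$$

Dividing (A4) by $|\hat I_j|\ge3wn/4$ and maximizing over $B$ proves (iii). □

### Appendix A.3. Proof of Theorem 3

(i) Take any stationary coupling of the process with an i.i.d. process $(Y_t)$ of law $\theta$. Put $U=\mathrm{Prob}(X_1=\cdot\,|X_{-\infty}^0)$. The entropy rate of the pair is at least that of $(Y_t)$, so

$$H(\theta)\le H(X_1,Y_1\,|\,X_{-\infty}^0,Y_{-\infty}^0)\le H(X_1,Y_1|U).$$

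Thus $(U,X_1,Y_1)$ is admissible in (2).

(ii) *Step 1: a law on blocks.* Take an optimal triple, and write $\pi_u(a,b)=\mathrm{Prob}(X=a,Y=b\,|\,U=u)$. Give each word $v$ of length less than $\ell$ an independent label $f(v)\sim\mu$. Given $f$, draw $(X_t,Y_t)$ successively from $\pi_{U_t}$, where $U_t=f(X_1^{t-1})$. After averaging over $f$, the triples $(U_t,X_t,Y_t)$, $t\le\ell$, are independent copies of $(U,X,Y)$.

Let $P_f$ and $Q_f$ be the laws of $X_1^\ell$ and $Y_1^\ell$ given $f$. Then

$$\frac{Q_f(Y_1^\ell)}{\theta^{\otimes\ell}(Y_1^\ell)}=\sum_{x\in A^\ell}\ \prod_{t\le\ell}\frac{\pi_{f(x_1^{t-1})}(x_t,Y_t)}{\theta(Y_t)}.$$

Condition on all the triples. The labels off the path $X_1^\ell$ remain independent with law $\mu$. Group the words $x$ by the length $j$ of their longest common prefix with $X_1^\ell$. The first $j$ factors multiply to $e^{S_j}$, where

$$S_j=\sum_{t\le j}\ln\frac{\pi_{U_t}(X_t,Y_t)}{\theta(Y_t)}.$$

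The next factor, summed over $x_{j+1}$, is at most $1/\theta_{\min}$. Every later factor uses a fresh label, and its expectation, summed over $x_t$, equals one. The conditional mean of the ratio is therefore at most $\sum_{j=0}^\ell e^{S_j}/\theta_{\min}$. By Jensen's inequality,

$$E\,D(Q_f\|\theta^{\otimes\ell})\le\ln\frac{\ell+1}{\theta_{\min}}+E\max_{0\le j\le\ell}S_j .$$

The steps of $S_j$ are i.i.d. and bounded, with mean $H(\theta)-H(X,Y|U)\le0$. By Doob's inequality, the right side is $O(\sqrt\ell)$.

By (F2), $E\,\bar d_\ell(Q_f,\theta^{\otimes\ell})\to0$. The empirical law of the triples also converges in mean to the law of $(U,X,Y)$. Hence we can fix $\ell$ and $f$ such that $\bar d_\ell(P_f,\theta^{\otimes\ell})\le\varepsilon^*+\gamma/4$, and such that the expected label frequencies under $P_f$ are within $\gamma/4$ of $\mu$.

*Step 2: a chain of finite order.* Let $\beta>0$ be the smallest entry of the laws in the support of $\mu$. A *marker* is a run of $r$ copies of a fixed letter. If the last $M$ symbols contain a marker, take the one that ends last, and let $j$ be the number of symbols after it. Draw the next symbol from $f(v)$, where $v$ consists of the last $j\bmod\ell$ symbols. If there is no marker, use the label of the empty word. All transition probabilities are at least $\beta$, so the chain is ergodic. Take its stationary version.

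Cut time into windows of length $L$. A marker ends in a given window with probability at most $L(1-\beta)^r$. The $M-L$ symbols preceding the window contain no marker with probability at most $(1-\beta^r)^{\lfloor(M-L)/r\rfloor}$. Choose $L$, then $r$, then $M$, so that $2\ell/L$ and these two bounds are each at most $\gamma/4$.

Condition on a past whose last $M-L$ symbols contain a marker. Compare the chain in the window with the process that ignores new markers. The latter consists of independent $P_f$-blocks, except for at most $2\ell$ symbols. The two processes can be coupled to agree until a new marker ends.

Averaging over the past, the conditional law of the window has expected $\bar d_L$-distance at most $\varepsilon^*+\gamma$ from $\theta^{\otimes L}$. Couple the windows successively, using optimal conditional couplings. The second coordinate has law $\theta^{\otimes L}$ in every window, given the joint past, so it is i.i.d. This proves $\bar d\le\varepsilon^*+\gamma$. The same comparison shows that the expected label frequencies in a window are within $\gamma$ of $\mu$. By stationarity, they equal the spectrum. □

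### Appendix A.4. Proof of Theorem 4

Choose $\chi:A\to\{-1,0,1\}$ with sum zero and at most one zero value. For $\lambda\le1/2$, let $u_\pm=(1\pm\lambda\chi)/|A|$. These laws are at total variation distance at least $\lambda/3$ from each other and from the uniform law. Their relative entropy with respect to the uniform law is at most $\lambda^2$.

(i) Let $U=u_\pm$ with equal probabilities, so that $X$ is uniform. Let $Y=X$ with probability $1-\varepsilon/2$, and otherwise let $Y$ be uniform on the other letters. Then $Y$ is uniform, and

$$H(X,Y|U)\ge\ln|A|-\lambda^2+\frac\varepsilon2\ln\frac{2(|A|-1)}\varepsilon\ge\ln|A|.$$

So $\varepsilon^*\le\varepsilon/2$. Apply Theorem 3(ii) with $\gamma=\varepsilon/4$.

(ii) Let $B=\{-1,1\}\times\{1,\dots,\lfloor|A|/4\rfloor\}$, so that $|A|/4\le|B|\le|A|/2$. On $B$, let $\nu_s(z,b)=(1+sz)/|B|$. Put $\Delta'=\Delta+\eta/(40\Delta)$ and $\theta=\nu_\Delta$. Let $U$ take the values $\nu_{\pm\Delta'}$, with weights chosen so that $EU=\theta$. Let $Y=X$, except that with probability $\varepsilon/2$ it is redrawn from $\theta$. Then $Y\sim\theta$.

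Since $\Delta'\le1.025\Delta\le1/2$,

$$H(\theta)-H(X|U)=\int_\Delta^{\Delta'}\operatorname{artanh}s\,ds\le2\Delta(\Delta'-\Delta)=\eta/20.$$

Given $X$, each other value of $Y$ has probability at most $\varepsilon/|B|$, and these values have total probability at least $\varepsilon/8$. Hence

$$H(Y|X,U)\ge\frac\varepsilon8\ln\frac{|B|}\varepsilon\ge\frac\eta{16}.$$

The triple is admissible. By Theorem 3, a chain $(Z_t,B_t)$ on $B$ with laws $\nu_{\pm\Delta'}$ can be disguised as the i.i.d. source with law $\nu_\Delta$.

Let $(V_t)$ be fair signs, independent of each other and of both sources. Transform each source into $(V_t,V_{t-1}Z_t,B_t)$, using the same signs. This uses $2|B|\le|A|$ letters and does not change the places where the two samples differ.

Both transformed processes are Markov chains of finite order. Given the past, the three coordinates are independent, the first and third are uniform, and the second has mean $\pm\Delta'$ in one chain and $\pm\Delta$ in the other. Each sign has probability $1/2$. Strings containing an unused letter may be assigned to either part. Within each chain, the laws are at total variation distance at least $\Delta$. Between the chains, the distances are at least $(\Delta'-\Delta)/2=\eta/(80\Delta)$.

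(iii) Take $\lambda=\delta/2$. Assign $u_+$ or $u_-$ to each string of $A^M$ independently with equal probabilities, and start from a uniform state. Let $\bar P$ be the law of the sample, averaged over the assignment.

Under $\bar P$, the symbol following the first occurrence of a state is uniform, given the past. At other times, its conditional law is a mixture of $u_+$ and $u_-$. The states at two given times coincide with probability at most $((1+\lambda)/|A|)^M$, since each symbol of the later state is then prescribed by an earlier symbol. Thus

$$\frac1nD(\bar P\|\mathrm{uniform})\le n\Big(\frac{1+\lambda}{|A|}\Big)^M\le\big(e^{1/2}/|A|\big)^{\delta M}\to0.$$

By (F2), there is a coupling with $o(n)$ expected disagreements. □

### Appendix A.5. Proof of Theorem 5

Choose $\varepsilon'<\varepsilon$ for which (3) still holds. Put $r=\lfloor\delta M\rfloor$ and $L=M+r$. Given bits $\kappa_0,\dots,\kappa_M$ with $\kappa_0=\kappa_M=1$, define the chain by

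$$\bigoplus_{j=0}^M\kappa_jX_{t-j}=E_t,$$

where the $E_t$ are independent Bernoulli$(p)$ variables. The uniform law on $A^M$ is stationary, and the two parts are equally likely. Let $Y_t=X_t\oplus Z_t$, with independent Bernoulli$(\varepsilon')$ noise. Let $\nu$ be the law of $L$ consecutive symbols of $Y$. It is strictly positive.

*Step 1: $\nu$ can be made nearly uniform.* The block $Y_{1-M}^r$ is in bijection with $(Y_{1-M}^0,S_1^r)$, where

$$S_i=\bigoplus_j\kappa_jY_{i-j}=E_i\oplus\bigoplus_j\kappa_jZ_{i-j}.$$

The vector $Y_{1-M}^0$ is uniform and independent of $S_1^r$. Let $Z'=(Z_t)_{r-M<t\le0}$, and let $G$ be the matrix with entries $G_{it}=\kappa_{i-t}$, for $1\le i\le r$ and $r-M<t\le0$. Then $S_1^r$ is the sum of $E_1^r\oplus GZ'$ and an independent vector. Hence

$$D(\nu\|\mathrm{uniform})\le D(E_1^r\oplus GZ'\,\|\,\mathrm{uniform}).$$

The matrix $G$ involves only $\kappa_1,\dots,\kappa_{M-1}$. Choose these bits uniformly at random. For $z\ne0$, the vector $Gz$ is uniform: if $t_0$ is the first index with $z_{t_0}=1$, then coordinate $i$ contains $\kappa_{i-t_0}$, which appears in no earlier coordinate.

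Let $P_E$ and $P_Z$ be the laws of $E_1^r$ and $Z'$. Given $G$, the probability of the realized value of $E_1^r\oplus GZ'$ is

$$\sum_zP_Z(z)\,P_E\big(E_1^r\oplus G(Z'\oplus z)\big).$$

The terms with $z\ne Z'$ have total mean at most $2^{-r}$ over $G$. By Jensen's inequality,

$$E\,D(\nu\|\mathrm{uniform})\le E\ln\big(1+2^rP_E(E_1^r)P_Z(Z')\big).$$

The variable $\ln(2^rP_E(E_1^r)P_Z(Z'))$ is a sum of $M$ independent bounded terms. Its mean is $r(\ln2-h(p))-(M-r)h(\varepsilon')$, which is at most a negative constant times $M$. By Hoeffding's inequality, the right side tends to zero. For large $M$, fix $\kappa$ with $D(\nu\|\mathrm{uniform})<2\varepsilon'^2$.

*Step 2: both samples can be given frequencies $\nu$.* Let $Y'$ be the stationary chain of order $L-1$ whose blocks of length $L$ have law $\nu$. It is ergodic, and its entropy rate is at least $\ln2-D(\nu\|\mathrm{uniform})$. By (F2), its $\bar d$-distance from the fair coin is less than $\varepsilon'$. Use $Y$ for the chain and $Y'$ for the coin. In each case, at most $\varepsilon'n+o(n)$ substitutions give a word whose frequencies of strings of length $L$ tend to $\nu$.

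*Step 3: the counts can be made equal.* Let $z^{(n)}$ be deterministic words whose frequencies also tend to $\nu$, and put $\gamma=(\varepsilon-\varepsilon')/2$. In either word from Step 2, replace the first $L-1$ symbols by those of $z^{(n)}$, and keep only the first $\lceil(1-\gamma)n\rceil$ symbols. Subtract the counts of this prefix from those of $z^{(n)}$. A string $s\in A^L$ has remaining count $\gamma n\nu(s)+o(n)>0$.

View strings of length $L$ as edges between strings of length $L-1$. The prefix and $z^{(n)}$ are paths from the same vertex. The remaining multigraph is connected, and its degrees are those of a path from the end of the prefix to the end of $z^{(n)}$. It therefore has an Eulerian path between these vertices. Append this path to the prefix.

The resulting word has length $n$. It has the same first $L-1$ symbols and the same counts of length $L$ as $z^{(n)}$, and hence the same shorter counts. The number of substitutions is at most $(\varepsilon'+\gamma)n+o(n)<\varepsilon n$. □

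## Appendix B. Auxiliary Results

For laws on $A^\ell$, let $\bar d_\ell$ be the smallest expected fraction of disagreements over all couplings. We use the following published facts.

**(F1)** For stationary processes, $\bar d=\lim_\ell\bar d_\ell$ exists and equals the minimum of $\mathrm{Prob}(X_1\ne Y_1)$ over stationary couplings. If both processes are ergodic, an ergodic coupling attains the minimum [14].

**(F2)** For any law $Q$ on $A^\ell$ and any law $\theta$ on $A$, $\bar d_\ell(Q,\theta^{\otimes\ell})\le\sqrt{D(Q\|\theta^{\otimes\ell})/(2\ell)}$ [25].

**(F3)** If $S$ is an ergodic measure-preserving map and $f_t\to f$ almost surely, with the $f_t$ uniformly bounded, then $\frac1n\sum_{t<n}f_t\circ S^t\to Ef$ almost surely [26].

**Lemma A1.** *There are at most $e^{4\eta n}$ scripts of $\varepsilon$-corruptions of a word of length $n$.*

**Proof.** The deleted positions can be chosen in at most $e^{nh(\varepsilon)}$ ways. The inserted positions form a subset of $\{1,\dots,2n\}$ and can be chosen in at most $e^{2nh(\varepsilon/2)}$ ways. The symbols can be chosen in at most $|A|^{\varepsilon n}$ ways. Since $h(z)\le z\ln(e/z)$ and $\varepsilon\le\eta/2$, both $h(\varepsilon)$ and $2h(\varepsilon/2)$ are at most $3\eta/2$. □

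Extend a word $x=x_1^n$ periodically and read it from a uniformly chosen position. This defines a stationary process. Let $H_j(x)$ be the entropy of its blocks of length $j$, and put $g_k(x)=H_{k+1}(x)-H_k(x)$. Then $g_k(x)$ is nonincreasing in $k$, lies in $[0,\ln|A|]$, and satisfies

$$n\,g_k(x)=\min_Q\ \sum_{t=1}^n-\ln Q(x_t|x_{t-k}^{t-1}), \tag{A6}$$

where $Q$ ranges over transition tables of order $k$ and indices are cyclic.

**Lemma A2.** *If $y$ is an $\varepsilon$-corruption of $x$, then $|H_j(y)-H_j(x)|\le10j\eta$ for all $j\ge0$.*

**Proof.** Couple uniform starting positions in $x$ and $y$ by giving mass $1/\max(n,m)$ to each pair $(t,t')$, $t\in T$, and completing the coupling arbitrarily. The two positions form such a pair with probability at least $1-2\varepsilon$.

Consider the windows of length $j$ that start at these positions. Let $u$ count the deleted positions in the window of $x$, and let $v$ count the inserted positions in the window of $y$. Then $Eu\le\varepsilon j$ and $Ev\le2\varepsilon j$. When the starting positions are paired, the windows have a common subsequence of length $j-\max(u,v)$. So they always have one of length $j-Z$, for a random variable $Z$ with $EZ\le5\varepsilon j$.

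Either window is determined by the other, together with two subsets of $\{1,\dots,j\}$ of size $Z$ and a list of $Z$ symbols. Since $5\varepsilon\le1/2$, each subset has entropy at most $jh(5\varepsilon)$. Both conditional entropies are therefore at most

$$j\big(2h(5\varepsilon)+5\varepsilon\ln|A|\big)\le10j\eta.\qquad\square$$

**Proposition A1.** *If $y_1^m$ is an $\varepsilon$-corruption of $x_1^n$ and $0\le M\le k<m$, then*

$$-\ln\mathrm{ML}_k(y)\le n\,g_M(x)+21\,\eta n\,\frac{k+1}{k+1-M}.$$

**Proof.** By the monotonicity of $g$ and Lemma A2,

$$\begin{aligned}(k+1-M)\,g_k(y)&\le H_{k+1}(y)-H_M(y)\\&\le H_{k+1}(x)-H_M(x)+10(k+1+M)\eta\\&\le(k+1-M)\,g_M(x)+20(k+1)\eta .\end{aligned}$$

By (A6), $-\ln\mathrm{ML}_k(y)\le m\,g_k(y)\le n\,g_k(y)+\varepsilon n\ln|A|$. Combining the two bounds gives the result. □

## References

1. García, J.E.; González-López, V.A. Consistent estimation of Partition Markov Models. *Entropy* **2017**, *19*, 160.
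2. Bühlmann, P.; Wyner, A.J. Variable length Markov chains. *Ann. Stat.* **1999**, *27*, 480–513.
3. Jääskinen, V.; Xiong, J.; Corander, J.; Koski, T. Sparse Markov chains for sequence data. *Scand. J. Stat.* **2014**, *41*, 639–655.
4. Csiszár, I.; Shields, P.C. The consistency of the BIC Markov order estimator. *Ann. Stat.* **2000**, *28*, 1601–1619.
5. Csiszár, I.; Talata, Z. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inf. Theory* **2006**, *52*, 1007–1016.
6. Majumder, T.; Lahiri, S.; Martin, D. Fitting sparse Markov models to categorical time series using regularization. arXiv:2202.05485, 2022.
7. Majumder, T.; Martin, D.E.K.; Lahiri, S.N. Large sample properties of higher order Markov models. arXiv:2608.20321, 2026.
8. García, J.E.; González-López, V.A.; Viola, M.L.L. Robust model selection for stochastic processes. *Commun. Stat. Theory Methods* **2014**, *43*, 2516–2526.
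9. Collet, P.; Galves, A.; Leonardi, F. Random perturbations of stochastic processes with unbounded variable length memory. *Electron. J. Probab.* **2008**, *13*, 1345–1361.
10. Garcia, N.L.; Moreira, L. Stochastically perturbed chains of variable memory. *J. Stat. Phys.* **2015**, *159*, 1107–1126.
11. Papantoni-Kazakos, P.; Gray, R.M. Robustness of estimators on stationary observations. *Ann. Probab.* **1979**, *7*, 989–1002.
12. Diakonikolas, I.; Kamath, G.; Kane, D.; Li, J.; Moitra, A.; Stewart, A. Robust estimators in high dimensions without the computational intractability. *SIAM J. Comput.* **2019**, *48*, 742–864.
13. Ruwanpathirana, A.K.; Tyagi, H. RobustLDS: Learning linear dynamical systems under adversarial corruptions. arXiv:2610.11906, 2026.
14. Shields, P.C. *The Ergodic Theory of Discrete Sample Paths*; American Mathematical Society: Providence, RI, USA, 1996.
15. Ornstein, D.S.; Rudolph, D.J.; Weiss, B. Equivalence of measure preserving transformations. *Mem. Am. Math. Soc.* **1982**, *37*, No. 262.
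16. Sharan, V.; Kakade, S.; Liang, P.; Valiant, G. Prediction with a short memory. In Proceedings of the 50th ACM Symposium on Theory of Computing, 2018.
17. Barron, A.R.; Cover, T.M. Minimum complexity density estimation. *IEEE Trans. Inf. Theory* **1991**, *37*, 1034–1054.
18. Jelinek, F. Tree encoding of memoryless time-discrete sources with a fidelity criterion. *IEEE Trans. Inf. Theory* **1969**, *15*, 584–590.
19. Han, T.S.; Verdú, S. Approximation theory of output statistics. *IEEE Trans. Inf. Theory* **1993**, *39*, 752–772.
20. Hou, J.; Kramer, G. Informational divergence approximations to product distributions. In Proceedings of the 13th Canadian Workshop on Information Theory, 2013.
21. Keane, M.; Smorodinsky, M. A class of finitary codes. *Isr. J. Math.* **1977**, *26*, 352–371.
22. Mansour, Y.; Nisan, N.; Tiwari, P. The computational complexity of universal hashing. *Theor. Comput. Sci.* **1993**, *107*, 121–133.
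23. Gossner, O.; Hernández, P.; Neyman, A. Optimal use of communication resources. *Econometrica* **2006**, *74*, 1603–1636.
24. Blackwell, D. The entropy of functions of finite-state Markov chains. In Transactions of the First Prague Conference on Information Theory, Statistical Decision Functions, Random Processes, 1957; pp. 13–20.
25. Marton, K. Bounding $\bar d$-distance by informational divergence: A method to prove measure concentration. *Ann. Probab.* **1996**, *24*, 857–866.
26. Breiman, L. The individual ergodic theorem of information theory. *Ann. Math. Stat.* **1957**, *28*, 809–811.
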